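# Learning the fluctuations of the effective conductance with a shallow neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $n^d$ coefficients of an elliptic equation are independent and identically distributed, its effective conductance typically lies within $O(n^{-d/2})$ of a constant. A surrogate model is informative only if it resolves this small fluctuation. We prove that the one-layer convolutional architecture of Khoo, Lu and Ying learns it with a number of channels, samples and training steps that does not depend on $n$. With $m$ random sparse filters and $m$ steps of stochastic gradient descent on the output layer, the mean squared error is at most $Cm^{-c/\kappa}$ times the variance. This holds for every grid size, every contrast $\kappa$ and every nonconstant coefficient law. The training data can be generated on a grid of side at most $m$, apart from one solve on the target grid. A lower bound shows that no rate faster than a power of $m$ is possible.

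## 1 Introduction

The response of a heterogeneous material depends on a very large number of random coefficients. Khoo, Lu and Ying [13] proposed that such a response is governed by a few features of the coefficient field, and that a neural network can learn it from solved examples. They tested this on the effective conductance of an $n\times n$ grid with i.i.d. coefficients, using one convolutional layer with 16 channels followed by sum-pooling. Their validation errors for $n=8$ and $n=16$ amount to about 6% and 8% of the standard deviation of the conductance. Their theorem concerns a different network, which is built by hand and has $O(n^2/\epsilon)$ layers of width $O(n^d)$.

Later approximation theory does not cover this experiment either. Polynomial chaos and deep networks achieve dimension-independent rates when the influence of the parameters decays [5, 23], whereas here all parameters are equally important. Convolutional networks can emulate multigrid, with a size that grows with the grid [11]. Neural operators approximate the homogenization map on compact sets of coefficients [2], and uniformly at fixed contrast if the Green operator is built into the network [18]. These results do not analyze training. They also control the absolute error, and on a large i.i.d. grid a constant prediction already meets any fixed absolute tolerance.

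Training can be analyzed for random feature models [20, 14]. The resulting rates assume that the target is well approximated in the space associated with the features. The difficulty is to prove such a property for a PDE, relative to the variance and uniformly in $n$.

We do so for the following procedure:

- Draw $m$ filters at random, each supported on a short random walk with heavy-tailed steps.
- Fit the output layer by stochastic gradient descent (SGD), using solutions on a grid of side $\min(n,m)$.
- Fix the additive constant with one solution on the target grid.

Our contributions are the following.

- We show that the first $m$ members of an explicit list of translation-invariant features explain all but a fraction $Cm^{-c/\kappa}$ of the variance, for every $n$ (Theorem 1). The decay cannot be faster than algebraic (Theorem 2).
- We prove that the trained network achieves a rate of the same form (Theorem 3). The bound includes the approximation, sampling and optimization errors. The learner is given neither the equation nor the law of the coefficients.

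The closest earlier work comes from stochastic homogenization. Gloria and Otto [10] proved the optimal variance estimate, and Duerinckx, Gloria and Otto [8] showed that fluctuations are driven by an approximately local field. Locality leaves an unknown function of a polynomial number of coefficients, so it does not by itself give a polynomial number of features. Le Bris, Legoll and Minvielle [15] and Fischer [9] use a fixed set of statistics to explain part of the variance. Our features are of the kind used in cluster expansions for alloys [22]. For gapped quantum ground states, a sample complexity independent of the system size is known [24], with quasi-polynomial dependence on the absolute accuracy.

Section 2 describes the PDE problem. Section 3 states the representation results and explains the main idea. Section 4 gives the network and the training guarantee, and Section 5 concludes. Complete proofs are in the supplementary material.

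## 2 The parametric PDE problem

### 2.1 Effective conductance of an inhomogeneous medium

Let $d,n\ge2$, $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$. We write $|x|$ for the sup-distance to the origin, in $\mathbb T$ or in $\mathbb Z^d$, and $\langle x\rangle=1+|x|$. The coefficients $(a_x)_{x\in\mathbb T}$ are i.i.d. and nonconstant, with values in $[\lambda_0,\lambda_1]\subset(0,\infty)$. For a unit vector $\xi$, the discretization of [13] is, after rescaling $u$,

$$A(a)=\min_u\frac1N\sum_{x\in\mathbb T}\sum_{i=1}^d\frac{a_x+a_{x+e_i}}2\,(u_{x+e_i}-u_x+\xi_i)^2 .$$

We normalize the input by setting

$$a_x=\lambda(1-\delta y_x),\qquad \lambda=\frac{\lambda_0+\lambda_1}2,\qquad \kappa=\frac{\lambda_1}{\lambda_0},\qquad \delta=\frac{\kappa-1}{\kappa+1}\le e^{-1/\kappa}.$$

The $y_x$ then have a common law $\mu$ on $[-1,1]$. Throughout, the positive constants $c$ and $K$ depend only on $d$, while $C$ may also depend on $\lambda_0,\lambda_1,\mu$. They may change from line to line and never depend on $n$.

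Define vectors in $\mathbb R^{2d}$ by

$$Du(x)=2^{-1/2}(u_{x+e_i}-u_x,\ u_x-u_{x-e_i})_{i\le d},\qquad \eta=2^{-1/2}(\xi_i,\xi_i)_{i\le d}.$$

Then $A=\min_uN^{-1}\sum_xa_x|Du(x)+\eta|^2$. Let $\Gamma$ be the orthogonal projection onto the range of $D$. It is a convolution and annihilates constant fields. The minimizing field $\psi=Du+\eta$ satisfies $\Gamma(a\psi)=0$ and $\Gamma\psi=\psi-\eta$. Therefore

$$\psi=\eta+\delta\Gamma y\psi,\qquad A=\lambda-\frac{\lambda\delta}N\sum_xy_x\,\eta\cdot\psi(x),\qquad N\frac{\partial A}{\partial y_x}=-\lambda\delta\,|\psi(x)|^2, \tag{1}$$

where $y$ acts by pointwise multiplication.

### 2.2 The scale of the fluctuations

We measure errors in the seminorm

$$\|f\|_n=(N\operatorname{Var}f)^{1/2},$$

where $f$ is evaluated on the grid of side $n$. Lemma 3 shows that $C^{-1}\le\|A\|_n\le C$, so this is a relative error. It also shows that a function which ignores half of the coefficients has error at least $C^{-1}$. A network of size independent of $n$ must therefore share weights.

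If $f$ depends on finitely many variables $y_z$, $z\in\mathbb Z^d$, we extend $y$ periodically and define the pooling of $f$ by

$$Pf(y)=\frac1N\sum_{x\in\mathbb T}f(\tau_xy),\qquad(\tau_xy)_z=y_{x+z}.$$

The same $f$ can be pooled on every grid.

## 3 Theoretical justification of a representation by few features

A *path* is a sequence $\gamma=(x_1,\dots,x_j)$ in $\mathbb Z^d$ with $j\ge1$. Repetitions are allowed. With $x_0=0$, its monomial and its cost are

$$y^\gamma=y_{x_1}\cdots y_{x_j},\qquad \operatorname{cost}(\gamma)=j+\sum_{i=1}^j\log\langle x_i-x_{i-1}\rangle .$$

The formula

$$p(\gamma)=2^{-j}\prod_{i=1}^j\frac{\langle x_i-x_{i-1}\rangle^{-d-1}}{Z},\qquad Z=\sum_{z\in\mathbb Z^d}\langle z\rangle^{-d-1}, \tag{2}$$

defines a probability distribution on paths. A path of cost at most $L$ has $p(\gamma)\ge K^{-L}$, so there are at most $K^L$ such paths.

**Theorem 1.** *For every $n\ge2$ and $L\ge1$ there is a polynomial $\varphi_n=\sum_{\operatorname{cost}(\gamma)\le L}\beta_\gamma y^\gamma$ with $\sum_\gamma|\beta_\gamma|\le CK^L$ such that*

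$$\|A-P\varphi_n\|_n\le Ce^{-cL/\kappa}. \tag{3}$$

*Moreover, if $n\ge n_0\ge20e^L$, then*

$$\|A-P\varphi_{n_0}\|_n\le Ce^{-cL/\kappa}+CK^Ln_0^{-1/2}. \tag{4}$$

In particular, if the features $Py^\gamma$ are listed by increasing cost, the first $m$ give relative error $Cm^{-c/\kappa}$. The next result shows that a power law is the correct form.

**Theorem 2.** *Let $\xi=e_1$. For every $m\ge2$ there is a grid size $n\le m^C$ such that*

$$\|A-Pf\|_n\ge m^{-C}\|A\|_n$$

*for every square-integrable $f$ that depends on at most $m$ sites.*

We now explain the idea behind Theorem 1. By (1), the derivative of $NA$ in $y_0$ is a multiple of $|\psi(0)|^2$. To approximate $A$ at the scale $N^{-1/2}$, it is therefore enough to approximate $\psi(0)$ in $L^4$ at scale one. The Neumann series $\psi=\sum_j\delta^j(\Gamma y)^j\eta$ supplies polynomials of degree $O(\log(1/\epsilon))$ with error $\epsilon$. However, the kernel of $\Gamma$ decays only like $|x|^{-d}$, which is not summable. Keeping all monomials of that degree in a window of polynomial size would require $\exp(C\log^2(1/\epsilon))$ terms.

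To select polynomially many, we view a polynomial vector field as an array indexed by a position $x$ and a monomial with support $S$. The operator $\Gamma$ moves $x$ and leaves $S$ fixed. Multiplication by $y$ leaves $x$ fixed and can only add $x$ to $S$ or remove it. We construct a weight $\omega(x,S)$ with three properties:

- It is a Muckenhoupt weight in $x$, uniformly in $S$.
- It is unchanged when $x$ is added to $S$.
- It decays exponentially in the cost of visiting $S\cup\{x\}$.

The first two properties make both operators bounded in the associated norm. The third then forces the coefficients of costly monomials to be small. Weights based on $\operatorname{dist}(x,S)$ lose the first property when $S$ contains a large cube, so we define $\omega$ by a sequence of obstacle problems for the maximal operator.

The construction borrows the idea of a majorizing weight from Rubio de Francia [21]. Singular integral estimates for this Neumann series also underlie Bourgain's work [4] on the averaged Green function.

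## 4 Proposed network architecture and training guarantee

### 4.1 Architecture

As in [13], the network consists of a periodic convolution, a ReLU, a pooling and a linear output. We draw its $m$ channels independently. For each one, sample a path $(x_1,\dots,x_j)$ from (2), independent uniform signs $\sigma_1,\dots,\sigma_j$, and a uniform threshold $s\in[-2,1]$. The channel outputs

$$\Phi(y)=\frac1N\sum_{x\in\mathbb T}\Big(\frac1j\sum_{i=1}^j\sigma_iy_{x+x_i}-s\Big)_+ .$$

On average a filter has at most two nonzero weights. For $\theta\in\mathbb R^m$, put

$$h_\theta=m^{-1/2}\sum_{i=1}^m\theta_i\Phi_i .$$

### 4.2 Implementation

Training takes place on the grid of side $n_0=\min(n,m)$, with $N_0=n_0^d$ sites. Start from $\theta^0=0$. At step $t=0,\dots,m-1$, draw two new independent fields $y,y'$ and set

$$X=\sqrt{\frac{N_0}{2m}}\,\big(\Phi_i(y)-\Phi_i(y')\big)_{i\le m},\qquad Y=\sqrt{\frac{N_0}2}\,\big(A(y)-A(y')\big),$$

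$$\theta^{t+1}=\theta^t-m^{-1/2}(\theta^t\cdot X-Y)X .$$

This is SGD for the squared loss. Taking differences removes the unknown mean.

Let $\bar\theta=m^{-1}\sum_{t<m}\theta^t$. Finally, draw one field $y^\circ$ on the grid of side $n$ and output

$$\hat h=h_{\bar\theta}+A(y^\circ)-h_{\bar\theta}(y^\circ).$$

### 4.3 Error of the trained network

**Theorem 3.** *For all $n,m\ge2$,*

$$\mathbb E\,|\hat h(y)-A(y)|^2\le C\,m^{-c/\kappa}\operatorname{Var}A .$$

*The expectation is over the channels, the training data and an independent test field $y$ on the grid of side $n$.*

Thus relative error $\epsilon$ requires at most $C\epsilon^{-K\kappa}$ channels, samples and gradient steps. Apart from the calibration sample, the entire cost of training, including data generation, is polynomial in $1/\epsilon$ and bounded independently of $n$.

With probability at least $1/2$, the filters together involve at most $4m$ sites. Theorem 2 therefore shows that, for $\xi=e_1$, the supremum over $n$ of the relative error lies between two negative powers of $m$.

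## 5 Conclusion

For i.i.d. coefficients of any fixed contrast, the effective conductance is governed by polynomially many features, however large the grid. A one-layer convolutional network learns it from polynomially many examples, and what it learns on a small grid remains valid on all larger ones.

Our training procedure differs from that of [13], where dense filters are initialized from a Gaussian law and all layers are trained. The exponent we prove is small and does not predict the numerical errors reported there. We have not determined the sharp exponent, and we do not treat the nonlinear Schrödinger example of [13].

## References

1. J. Ben-Artzi, D. Marahrens, S. Neukamm. Moment bounds on the corrector of stochastic homogenization of non-symmetric elliptic finite difference equations. *Comm. PDE* 42, 2017.
2. K. Bhattacharya, N. Kovachki, A. Rajan, A. Stuart, M. Trautner. Learning homogenization for elliptic operators. arXiv:2306.12006.
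3. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
4. J. Bourgain. On a homogenization problem. *J. Stat. Phys.* 172, 2018.
5. A. Cohen, R. DeVore, C. Schwab. Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. *Found. Comput. Math.* 10, 2010.
6. R. Coifman, C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.* 51, 1974.
7. R. Coifman, R. Rochberg. Another characterization of BMO. *Proc. AMS* 79, 1980.
8. M. Duerinckx, A. Gloria, F. Otto. The structure of fluctuations in stochastic homogenization. arXiv:1602.01717.
9. J. Fischer. The choice of representative volumes in the approximation of effective properties of random materials. arXiv:1807.00834.
10. A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39, 2011.
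11. C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. *JMLR* 24, 2023.
12. V. Jikov, S. Kozlov, O. Oleinik. *Homogenization of Differential Operators and Integral Functionals.* Springer, 1994.
13. Y. Khoo, J. Lu, L. Ying. Solving PDE problems with uncertainty using neural-networks. arXiv:1707.03351.
14. S. Lanthaler, N. Nelsen. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023.
15. C. Le Bris, F. Legoll, W. Minvielle. Special quasirandom structures: a selection approach for stochastic homogenization. arXiv:1509.01258.
16. E. Lorist. On pointwise $\ell^r$-sparse domination in a space of homogeneous type. *J. Geom. Anal.* 31, 2021.
17. D. Marahrens, F. Otto. Annealed estimates on the Green function. *Probab. Theory Related Fields* 163, 2015.
18. B. H. Nguyen, M. Schneider. Universal Fourier neural operators for micromechanics. arXiv:2507.12233.
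19. A. Piatnitski, E. Remy. Homogenization of elliptic difference operators. *SIAM J. Math. Anal.* 33, 2001.
20. A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. *NIPS*, 2008.
21. J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 1984.
22. J. Sanchez, F. Ducastelle, D. Gratias. Generalized cluster description of multicomponent systems. *Physica A* 128, 1984.
23. C. Schwab, J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.* 17, 2019.
24. M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, A. Gheorghiu. Predicting ground state properties: constant sample complexity and deep learning algorithms. *NeurIPS*, 2024.

## Supplementary material: Proofs of representability and learnability

### S.1 Preliminaries

**Lemma 1.** *The convolution kernel $\Gamma_n$ of $\Gamma$ satisfies*

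$$|\Gamma_n(x)|\le K\langle x\rangle^{-d},\qquad|\Gamma_n(x+e_i)-\Gamma_n(x)|\le K\langle x\rangle^{-d-1}.$$

*For $n\ge n_0$ and $x\in\mathbb Z^d$, we also have $|\Gamma_n(x)-\Gamma_{n_0}(x)|\le K\langle x\rangle n_0^{-1/2}$.*

*Proof.* The symbol is $\hat\Gamma(q)=\hat D(q)\hat D(q)^*/|\hat D(q)|^2$ for $q\neq0$, where $|\hat D(q)|^2=4\sum_i\sin^2(q_i/2)$, and $\hat\Gamma(0)=0$. Its derivatives of order $l$ are $O(|q|^{-l})$ on $[-\pi,\pi]^d$.

Split the symbol smoothly into pieces supported on $|q|\asymp2^{-j}$. Only pieces with $2^j\le Kn$ meet the frequencies of $\mathbb T$. By integration by parts, each has a kernel on $\mathbb Z^d$ bounded by $K2^{-jd}(1+2^{-j}|x|)^{-d-2}$, and its differences gain a factor $2^{-j}$. Periodizing and summing over $j$ gives the first two bounds.

For the last bound, note that $\Gamma_n(x)$ is a Riemann sum of $\hat\Gamma(q)e^{iq\cdot x}$. This function is bounded, and its gradient is at most $K(\sqrt n+|x|)$ outside $|q|\le n^{-1/2}$. The sum is therefore within $K\langle x\rangle n^{-1/2}$ of the integral. ∎

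Let $Mf(x)$ be the largest average of $|f|$ over the cubes $B(x,r)=\{z\in\mathbb T:|z-x|\le r\}$, $r\ge0$. The tori are doubling metric measure spaces with constants independent of $n$. We use four known facts.

**(F1)** The maximal inequality: $\#\{Mf>t\}\le K\|f\|_{\ell^1}/t$.

**(F2)** The Coifman–Rochberg inequality [7]: there is $K_0=K_0(d)\ge1$ such that $M\big((Mf)^{1/2}\big)\le K_0(Mf)^{1/2}$. Its proof uses only (F1) and doubling.

**(F3)** If $w>0$ and $Mw\le K_0w$, then $\sum_x|\Gamma f|^2/w\le K\sum_x|f|^2/w$. Indeed, $1/w$ is an $A_2$ weight with bounded constant, and $\Gamma$ is an $\ell^2$ contraction with the kernel bounds of Lemma 1. The estimate is then the weighted Calderón–Zygmund theorem [6], in its version for spaces of homogeneous type [16].

**(F4)** Let $f$ be a function of independent variables, and let $\operatorname{osc}_xf$ be the largest change in $f$ caused by changing the $x$-th variable. For $p\ge2$, [3, Theorem 2] gives

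$$\|f-\mathbb Ef\|_{L^p}\le C_p\Big\|\Big(\sum_x(\operatorname{osc}_xf)^2\Big)^{1/2}\Big\|_{L^p}.$$

### S.2 Moments of the field

Put $\psi_j=(\Gamma y)^j\eta$. For complex $z$ with $|z|\le\sqrt\delta$, put $\psi^z=\sum_{j\ge0}z^j\psi_j$, so that $\psi=\psi^\delta$. We use the norm

$$\|f\|_*=\sup_{|t|\le1}\big\|f|_{y_0=t}\big\|_{L^4}.$$

The next lemma adapts the absorption argument of [17, 1] to complex $z$.

**Lemma 2.** *For every finite $p$, $\|\psi^z(0)\|_{L^p}\le C_p$ uniformly in $|z|\le\sqrt\delta$. Moreover, $\|\psi_j(0)\|_*\le C\delta^{-j/2}$.*

*Proof.* Let $G=(I-z\Gamma y)^{-1}z\Gamma$. It equals its transpose, and $\|G\|\le C$. If $\tilde y$ differs from $y$ only on a set $B$, then

$$\tilde\psi^z-\psi^z=G(\tilde y-y)\tilde\psi^z=\tilde G(\tilde y-y)\psi^z .$$

The second equality gives

$$\|\tilde\psi^z\|_{\ell^2(B)}\le C\|\psi^z\|_{\ell^2(B)}. \tag{5}$$

The first equality, with $B=\{x\}$, then gives $\operatorname{osc}_x\psi^z(0)\le C|G(0,x)|\,|\psi^z(x)|$.

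Apply (F2) and (F3) to $w=(M1_{\{0\}})^{1/2}\asymp\langle x\rangle^{-d/2}$. For a unit field $f$ supported at $0$, the field $(\Gamma y)^j\Gamma f$ has norm at most $K^{j+1}$ in $\ell^2(\langle x\rangle^{d/2})$ and at most $1$ in $\ell^2$. By Hölder's inequality, its norm in $\ell^2(\langle x\rangle^\alpha)$ is at most $K^{2\alpha(j+1)/d}$ for $0<\alpha\le d/2$. Choose $\alpha$ so small that $K^{2\alpha/d}\sqrt\delta<1$. Summing the series for $G$ yields

$$\sum_x\langle x\rangle^\alpha|G(0,x)|^2\le C .$$

It suffices to consider $p>2d/\alpha$. Let $V=\psi^z(0)$, $B=B(0,r)$ and $V_B=\mathbb E[V\mid(y_x)_{x\in B}]$. Applying (F4) conditionally and using stationarity,

$$\|V-V_B\|_{L^p}\le C_p\Big\|\sup_{|x|>r}\langle x\rangle^{-\alpha/2}|\psi^z(x)|\Big\|_{L^p}\le C_p\Big(\sum_{|x|>r}\langle x\rangle^{-p\alpha/2}\Big)^{1/p}\|V\|_{L^p}.$$

Fix $r$, independently of $n$, so that the right side is at most $\frac12\|V\|_{L^p}$. Resampling the variables in $B$ and using (5) gives $|V_B|\le C(|B|\,\mathbb E|V|^2)^{1/2}$. Also,

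$$\mathbb E|V|^2=N^{-1}\mathbb E\|\psi^z\|_{\ell^2}^2\le(1-\sqrt\delta)^{-2}.$$

Since $V$ is bounded for each fixed $n$, we can absorb the term $\frac12\|V\|_{L^p}$ and conclude that $\|V\|_{L^p}\le C_p$.

By (5) with $B=\{0\}$, we obtain $\|\psi^z(0)\|_*\le C$. Cauchy's formula on $|z|=\sqrt\delta$ gives the last claim. ∎

Write $\hat y_x=y_x-\mathbb Ey_x$.

**Lemma 3.** *We have $\|A-\mathbb EA\|_{L^4}\le CN^{-1/2}$ and $|N\,\mathbb E[A\hat y_0]|\ge C^{-1}$. If $g$ depends on at most $N/2$ sites, then $\|A-g\|_n\ge C^{-1}$. In particular, $C^{-1}\le\|A\|_n\le C$.*

*Proof.* By (1) and (5), $\operatorname{osc}_xA\le C|\psi(x)|^2/N$. The first bound follows from (F4), Minkowski's inequality and Lemma 2 with $p=8$.

Since $\mathbb E\psi(0)=\eta$, we have $\mathbb E|\psi(0)|^2\ge1$. By (1) and (5), the function $t\mapsto\mathbb E[A|_{y_0=t}]$ has derivative at most $-1/(CN)$. This gives the second bound, and also $\operatorname{Var}\mathbb E[A\mid y_x]\ge1/(CN^2)$. By Bessel's inequality, $\operatorname{Var}(A-g)$ is at least the sum of these variances over the sites that $g$ ignores. ∎

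### S.3 The weight

For nonempty $S\subset\mathbb T$, let $\ell(S)$ be the length of the shortest closed tour through $S$ in the metric $\log\langle x-x'\rangle$. The function $\ell$ is increasing in $S$, and it is subadditive on sets with a common point. Any two points of $S$ are within distance $e^{\ell(S)}$.

**Lemma 4.** *There is a function $\omega(x,S)\in(0,1]$, defined for $x\in\mathbb T$ and $S\subset\mathbb T$ and invariant under joint translations, such that $\omega(\cdot,\emptyset)=1$ and*

*(a) $M\omega(\cdot,S)\le K_0\,\omega(\cdot,S)$;*

*(b) $\omega(x,S\cup\{x\})=\omega(x,S\setminus\{x\})$;*

*(c) $\omega(x,S)\le K^{|S|+1}e^{-\ell(S\cup\{x\})/12}$.*

*Proof. Construction.* We proceed by induction on $|S|$. For $S\neq\emptyset$, call $f\ge0$ *admissible for $S$* if

$$Mf\le K_0f\qquad\text{and}\qquad f(x)\ge\omega(x,S\setminus\{x\})\quad\text{for all }x\in S.$$

The constant $1$ is admissible. Let $\omega(\cdot,S)$ be the pointwise infimum of all admissible functions. Since $M$ is monotone, the infimum is itself admissible. This proves (a). The function is positive on $S$, and hence everywhere by (a).

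*Proof of (b).* We claim that $\omega(\cdot,S)\le\omega(\cdot,S')$ whenever $S'\subset S$. By induction on $|S|$, every $x\in S$ satisfies

$$\omega(x,S')\ge\omega(x,S'\setminus\{x\})\ge\omega(x,S\setminus\{x\}).$$

So $\omega(\cdot,S')$ is admissible for $S$, which proves the claim. The claim gives one inequality in (b), and admissibility gives the other.

*Proof of (c).* Put $\pi(S)=\max_{x\in S}\omega(x,S)$. By (b), it suffices to prove $\pi(S)\le K^{|S|}e^{-\ell(S)/12}$.

By (F2), the function $\pi(S)(M1_S)^{1/2}$ is admissible for $S$, so it dominates $\omega(\cdot,S)$. Together with (b), this gives, for $|S|\ge2$,

$$\pi(S)\le\max_{x\in S}\ \pi(S\setminus\{x\})\,\big(M1_{S\setminus\{x\}}(x)\big)^{1/2}.$$

Iterating, we find an ordering $x_1,\dots,x_s$ of $S$ such that

$$\pi(S)\le\prod_{i<s}\rho_i^{1/2},\qquad\rho_i=M1_{\{x_{i+1},\dots,x_s\}}(x_i)\in(0,1]. \tag{6}$$

Let $r_i$ be the distance from $x_i$ to $\{x_{i+1},\dots,x_s\}$, and let $j_i=\lfloor\log_2r_i\rfloor$. Joining each point to a nearest later point gives a spanning tree. Traversing each of its edges twice shows that

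$$\ell(S)\le2\sum_{i<s}(j_i+1). \tag{7}$$

If $\rho_i\le2^{-j_id/2}$, then $j_i\le3\log(1/\rho_i)$. Call the remaining indices *dense*.

Fix $j$ and consider the dense indices with $j_i=j$. Their points are pairwise at distance at least $2^j$. Hence the sets $U_i=\{x:|x-x_i|<2^{j-1}\}$ are disjoint, and each has at least $2^{(j-1)d}$ elements. A cube $B(x_i,r)$ that attains $\rho_i$ has $r\ge2^j$. For $x\in U_i$, it is contained in $B(x,2r)$, which has at most $2^d$ times as many points. Thus

$$M1_S>2^{-d}\,2^{-jd/2}\quad\text{on }U_i .$$

By (F1), there are at most $Ks2^{-jd/2}$ such indices. Summing over $j$, the dense indices contribute at most $Ks$ to $\sum_ij_i$.

Combining this with (6) and (7) gives

$$\ell(S)\le Ks+6\sum_{i<s}\log(1/\rho_i)\le Ks+12\log(1/\pi(S)).\qquad∎$$

### S.4 Proof of Theorem 1

For $L<5$ we take $\varphi_n=0$ and use Lemma 3. Otherwise put $R=L/5\ge1$.

**Step 1: a weighted bound on the coefficients.** Let $b_j=\mathbb E(y_0/2)^j$, so that $|b_j|\le2^{-j}$. Define $H_0=1$ and $H_j(t)=(t/2)^j-b_j$ for $j\ge1$. For $j\ge1$, the polynomial $H_j$ is centered under $\mu$, and the absolute values of its coefficients sum to at most one. We have

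$$\tfrac t2H_0=H_1+b_1H_0,\qquad\tfrac t2H_j=H_{j+1}-b_jH_1+(b_{j+1}-b_jb_1)H_0\quad(j\ge1). \tag{8}$$

On coefficient sequences, multiplication by $t/2$ is thus a shift plus two rank-one maps of norm at most one. So multiplication by $t$ has $\ell^2$ norm at most $6$.

For a multi-index $\nu$ on $\mathbb T$, put $H_\nu=\prod_xH_{\nu_x}(y_x)$, and let $S_\nu$ be the support of $\nu$. Every vector field whose entries are formal polynomials in $y$ has a unique expansion $f(x)=\sum_\nu f(x,\nu)H_\nu$. Define

$$[f]^2=\frac1N\sum_{x,\nu}|f(x,\nu)|^2,\qquad[f]_\omega^2=\frac1N\sum_{x,\nu}\frac{|f(x,\nu)|^2}{\omega(x,S_\nu)}.$$

At a fixed $x$, multiplication by $y$ changes only $\nu_x$. By Lemma 4(b), it has norm at most $6$ for both norms. The operator $\Gamma$ acts separately for each $\nu$. It is a contraction for $[\cdot]$, and it has norm at most $K$ for $[\cdot]_\omega$ by Lemma 4(a) and (F3). Hence $[\psi_j]_\omega\le K^j$.

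Let $\Pi$ delete the coefficients with $\ell(S_\nu\cup\{x\})>R$. Since $\psi_j$ involves only $|\nu|\le j$, Lemma 4(c) gives

$$[(I-\Pi)\psi_j]\le K^{j+1}e^{-R/24}.$$

Define $v_0=\eta$ and $v_{j+1}=\Pi\Gamma yv_j$. Then $[v_j]\le6^j$, and

$$\psi_{j+1}-v_{j+1}=(I-\Pi)\psi_{j+1}+\Pi\Gamma y(\psi_j-v_j).$$

By induction,

$$[\psi_j-v_j]\le K^{j+1}e^{-R/24}. \tag{9}$$

All these fields are translation covariant. For such fields, $[f]^2=\sum_\nu|f(0,\nu)|^2$.

**Step 2: from coefficients to $L^4$.** Suppose that, for each set $S$, the real function $f_S$ depends only on the variables in $S$ and is centered in each of them. We claim that

$$\Big\|\sum_Sf_S\Big\|_{L^4}^2\le\sum_S4^{|S|}\|f_S\|_\infty^2. \tag{10}$$

This follows from the usual induction in Bonami's lemma. Fix a site $x$ and write the sum as $f+g$, where $g$ collects the sets containing $x$. Since $\mathbb Ef^3g=0$ and $4|fg^3|\le2f^2g^2+2g^4$, we have $\|f+g\|_{L^4}^2\le\|f\|_{L^4}^2+4\|g\|_{L^4}^2$. Apply the induction hypothesis to $f$, and to $g$ with $y_x$ frozen.

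Now consider $\sum_{|\nu|\le k}c_\nu H_\nu$ with $y_0$ frozen, and group its terms according to $S_\nu\setminus\{0\}$. Each group has at most $2^{k+1}$ terms, and $|H_\nu|\le1$. So (10) gives

$$\Big\|\sum_{|\nu|\le k}c_\nu H_\nu\Big\|_*^2\le2\cdot8^k\sum_\nu|c_\nu|^2. \tag{11}$$

Put $\Psi=\sum_{j\le k}\delta^jv_j(0)$, where $k=\lfloor c_1R\rfloor$ and $c_1=c_1(d)\le1$ is small. By Lemma 2, (9) and (11),

$$\|\psi(0)-\Psi\|_*\le C\delta^{k/2}+K^{k+1}e^{-R/24}\le Ce^{-cL/\kappa}=:\epsilon. \tag{12}$$

**Step 3: integrating the derivative.** Let $Q$ be the primitive in $y_0$ of $-\lambda\delta|\Psi|^2$ that vanishes at $y_0=0$, and let $U=NA-Q$. By (1), (12) and $\|\psi(0)\|_*\le C$,

$$\sup_{|t|\le1}\big\|\partial_{y_0}U|_{y_0=t}\big\|_{L^2}\le C\epsilon(1+\epsilon).$$

Let $\mathbb E_x$ denote expectation in $y_x$. Every square-integrable function has the orthogonal (Hoeffding) decomposition $U=\sum_SU_S$, where $U_S=\prod_{x\in S}(I-\mathbb E_x)\prod_{x\notin S}\mathbb E_x\,U$. Since $|U-\mathbb E_0U|\le\int_{-1}^1|\partial_{y_0}U|\,dy_0$, we get

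$$\sum_{S\ni0}\|U_S\|_{L^2}^2=\|U-\mathbb E_0U\|_{L^2}^2\le C\epsilon^2(1+\epsilon)^2 .$$

Define

$$\varphi_n=\sum_{S\ni0}\frac{Q_S}{|S|}.$$

Because $A$ is translation invariant, the component of $N(A-P\varphi_n)$ on a nonempty set $S$ is $|S|^{-1}\sum_{x\in S}U_{S-x}\circ\tau_x$. Therefore

$$N\|A-P\varphi_n\|_n^2\le\sum_S\sum_{x\in S}\|U_{S-x}\|_{L^2}^2=N\sum_{S\ni0}\|U_S\|_{L^2}^2 .$$

This proves (3).

It remains to check the form of $\varphi_n$. Each of its monomials has degree at most $2k+1$. By subadditivity, its support together with $0$ has a tour of length at most $2R$. Follow this tour from $0$, listing each site of the support according to its exponent, and lift each step to a shortest vector in $\mathbb Z^d$. This represents the monomial by a path of cost at most $2k+1+2R\le L$. The constant term can be discarded.

By the same count of paths, $\Psi$ involves at most $K^R$ multi-indices. Since $[v_j]\le6^j$, the absolute values of its monomial coefficients sum to at most $K^R$. This sum is submultiplicative and does not increase on taking a primitive. Passing from $Q$ to $\varphi_n$ multiplies it by at most $3^{2k+1}$. Hence $\sum_\gamma|\beta_\gamma|\le CK^L$.

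**Step 4: changing the grid.** Let $n\ge n_0\ge20e^L$. A covariant field in the range of $\Pi$ is determined by its coefficients $f(0,\nu)$ with $\ell(S_\nu\cup\{0\})\le R$. These indices are supported in $|x|\le e^R$, and they are the same for both grids. Multiplication by $y$ commutes with $\Pi$ and acts in the same way on both.

The map $\Pi\Gamma\Pi$ annihilates the coefficient with $\nu=0$. On the other coefficients it uses only the values $\Gamma_n(x)$ with $|x|\le2e^R$, since the old and new positions are both within $e^R$ of a point of $S_\nu$. Its versions for the two grids are contractions. By Lemma 1, they differ in norm by at most

$$\sum_{|x|\le2e^R}|\Gamma_n(x)-\Gamma_{n_0}(x)|\le K^Ln_0^{-1/2}.$$

Telescoping the recursion for $v_j$ and using (11), the two versions of $\Psi$ differ by at most $K^Ln_0^{-1/2}$ in $\|\cdot\|_*$. So (12) holds on the grid $n$ for the polynomial built on the grid $n_0$, with this amount added to $\epsilon$. The passage from $\Psi$ to $\varphi$ is the same on both grids, and Step 3 gives (4). ∎

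### S.5 Proof of Theorem 3

Fix $L\ge1$. Let $\varphi=\varphi_{n_0}$, and let $\epsilon=Ce^{-cL/\kappa}$ be the bound in (3).

**Step 1: representation by random channels.** Taylor's formula at $-1$ gives, for $|t|\le1$,

$$t^j=\text{const}+\int_{-2}^1g_j(s)(t-s)_+\,ds.$$

Here $g_j=j(-1)^{j-1}$ on $[-2,-1)$, and $g_j$ is the second derivative of $s^j$ on $[-1,1]$. Thus $|g_j|\le j^2$. The polarization identity reads

$$y^\gamma=\frac{j^j}{j!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_j\Big(\frac1j\sum_{i=1}^j\sigma_iy_{x_i}\Big)^j\Big].$$

Consequently $P\varphi=\text{const}+\mathbb E[g\,\Phi]$, where the expectation is over one random channel and

$$g=3\,\frac{\beta_\gamma}{p(\gamma)}\,\frac{j^j}{j!}\,\sigma_1\cdots\sigma_j\,g_j(s).$$

Since $j^j/j!\le e^j$, we have $|g|\le B:=CK^L$, and we may assume $B\ge1$.

Every filter has $\ell^1$ norm at most one, so $\operatorname{osc}_x\Phi\le2/N$. By (F4), on every grid,

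$$\|\Phi-\mathbb E_y\Phi\|_{L^4}\le KN^{-1/2}. \tag{13}$$

Let $\theta_i^*$ be $m^{-1/2}$ times the value of $g$ at the $i$-th channel. Then $|\theta^*|\le B$, and $h_{\theta^*}$ is an average of $m$ independent copies of $g\Phi$. Put $\mathcal R(\theta)=\|h_\theta-A\|_{n_0}^2$ and $\mathcal R^*=\mathcal R(\theta^*)$. Since $\|\cdot\|_{n_0}$ is a Hilbert seminorm, (3), (13) and Lemma 3 give

$$\mathbb E\mathcal R^*\le\epsilon^2+CB^2/m,\qquad\mathcal R^*\le CB^2\ \text{ surely}. \tag{14}$$

**Step 2: gradient descent.** In this step we condition on the channels. We have $\mathbb E(\theta\cdot X-Y)^2=\mathcal R(\theta)$. By (13) and Lemma 3, $\mathbb E|X|^4+\mathbb EY^4\le C$.

Write $e=\theta^t\cdot X-Y$ and $e^*=\theta^*\cdot X-Y$. Then

$$|\theta^{t+1}-\theta^*|^2=|\theta^t-\theta^*|^2-\frac{2e(e-e^*)}{\sqrt m}+\frac{e^2|X|^2}m,\qquad 2e(e-e^*)\ge e^2-(e^*)^2 .$$

The pair $(X,Y)$ is independent of $\theta^t$. Hence $u_t=\mathbb E|\theta^t-\theta^*|^2$ satisfies $u_0\le B^2$ and

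$$u_{t+1}\le\Big(1+\frac Cm\Big)u_t+\frac{\mathcal R^*-\mathbb E\mathcal R(\theta^t)}{\sqrt m}+\frac{CB^2}m. \tag{15}$$

Dropping the negative term and iterating gives $u_t\le C(B^2+\sqrt m\,\mathcal R^*)$ for $t\le m$. Now sum (15) over $t<m$, and use convexity and (14). We obtain

$$\mathbb E\mathcal R(\bar\theta)\le C(\mathcal R^*+B^2m^{-1/2}),\qquad\mathbb E|\bar\theta|^2\le CB^2\sqrt m. \tag{16}$$

Averaging over the channels gives

$$\mathbb E\|h_{\bar\theta}-A\|_{n_0}^2\le C(\epsilon^2+B^2m^{-1/2}). \tag{17}$$

**Step 3: passing to the target grid.** Suppose that $n>n_0=m\ge20e^L$. Call a channel *long* if its path leaves the cube $|x|\le m/5$. A step in (2) exceeds $r$ with probability at most $K/r$. So a channel is long with probability at most $\sum_j2^{-j}Kj^2/m\le K/m$.

Let $h'$ be $h_{\bar\theta}$ with the long channels removed. By (13), on either grid,

$$\|h_{\bar\theta}-h'\|^2\le K|\bar\theta|^2\,\frac{\#\{\text{long channels}\}}m .$$

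The second bound in (16) holds for every choice of channels. The expectation of the right side is therefore at most $CB^2m^{-1/2}$.

We can write $h'-P\varphi=Pf$, where $f$ depends only on sites with $|x|\le m/5$. For every $n\ge m$, the quantity

$$\|Pf\|_n^2=\sum_{|x|\le2m/5}\operatorname{Cov}(f,f\circ\tau_x)$$

can be computed on $\mathbb Z^d$, so it does not depend on $n$. Hence

$$\|h'-A\|_n\le\|h'-A\|_m+\|A-P\varphi\|_m+\|P\varphi-A\|_n .$$

Together with (3), (4) and (17), this yields

$$\mathbb E\|h_{\bar\theta}-A\|_n^2\le C\big(e^{-cL/\kappa}+K^Lm^{-1/2}\big). \tag{18}$$

For $n\le m$, (18) is just (17).

Choose $L=c_2\log m$, with $c_2=c_2(d)\le1/2$ so small that $K^L\le m^{1/4}$. For $m$ above a constant, $L\ge1$ and $m\ge20e^L$, and (18) is at most $Cm^{-c/\kappa}$. For the remaining values of $m$, Step 2 with $\theta^*=0$ gives $\mathbb E|\bar\theta|^2\le C$, and the same bound follows from (13) and Lemma 3.

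Finally, $y$ and $y^\circ$ are independent of each other and of the training, so

$$\mathbb E|\hat h(y)-A(y)|^2=\frac2N\,\mathbb E\|h_{\bar\theta}-A\|_n^2 .$$

Lemma 3 gives $1/N\le C\operatorname{Var}A$, which completes the proof. ∎

### S.6 Proof of Theorem 2

For $x\ne0$, put $J(x)=N\,\mathbb E[A\hat y_0\hat y_x]$. We first show that these pair interactions have long range.

**Lemma 5.** *Let $\xi=e_1$. There is $c_0>0$, depending on $d,\lambda_0,\lambda_1,\mu$, such that for all large even $n$,*

$$\Big|\sum_{x\ne0}J(x)\,\frac{|x_2|-|x_1|}n\Big|\ge c_0,$$

*where the coordinates of $x$ are taken in $(-n/2,n/2]$.*

*Proof.* Let $d\mu_t=(1+t\hat y)\,d\mu$ for $|t|\le1/2$. Put $\chi_0=1$. For $i=1,2$, let $\chi_i(x)=1$ if $x_i>0$ and $\chi_i(x)=-1$ otherwise. Let $F_{n,i}(t)$ be the integral of $A$ against $\bigotimes_x\mu_{t\chi_i(x)}$. Expanding the product gives

$$F_{n,0}'(0)=N\,\mathbb E[A\hat y_0],\qquad F_{n,i}''(0)=\sum_{x\ne0}J(x)\Big(1-\frac{4|x_i|}n\Big)\quad(i=1,2). \tag{19}$$

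We claim that these functions are bounded in $C^3[-\frac14,\frac14]$, uniformly in $n$. By (1), $A=\lambda-\lambda\sum_{j\ge1}\delta^jA_j$, where

$$A_j=N^{-1}\sum_xy_x\,\eta\cdot\psi_{j-1}(x),\qquad|A_j|\le1.$$

The integral $I_j(t)$ of $A_j$ is a polynomial in $t$. It is bounded by $1$ for real $|t|\le1/2$.

For complex $|t|\le1/2$, each factor of the product measure has mass one and total variation at most two. Define the basis in (8) at each site using the moments of that factor. Multiplication by $y$ is still bounded for $[\cdot]$ by an absolute constant, and integration extracts the coefficient with $\nu=0$. Hence $|I_j(t)|\le K^j$ on this disc.

Apply the two-constants theorem in each half-disc. Within distance $1/(8j)$ of $[-\frac14,\frac14]$, the harmonic measure of the circular arc is $O(1/j)$, so $|I_j|\le K$ there. By Cauchy's estimates, the first three derivatives of $I_j$ are at most $Kj^3$ on that interval. Summing against $\delta^j$ proves the claim.

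We now use qualitative homogenization. Stationary ergodic, uniformly elliptic lattice conductances $H$-converge almost surely to a constant matrix [19], and $H$-limits are local and independent of the boundary conditions [12]. For the law $\mu_t$ with real $t$, this matrix is a scalar $\bar a(t)$ by cubic symmetry. The laminate formulas [12] then give

$$F_{n,0}(t)\to\bar a(t),\qquad F_{n,1}(t)\to\frac{2\bar a(t)\bar a(-t)}{\bar a(t)+\bar a(-t)},\qquad F_{n,2}(t)\to\frac{\bar a(t)+\bar a(-t)}2 .$$

By the $C^3$ bound, the first two derivatives converge as well. Lemma 3 and (19) show that $\bar a'(0)\ne0$. Thus

$$F_{n,1}''(0)-F_{n,2}''(0)\to-\frac{2\bar a'(0)^2}{\bar a(0)}\ne0 .$$

The lemma follows from (19). ∎

Suppose that $f$ depends only on a set $W$ of sites. Then $\mathbb E[Pf\,\hat y_0\hat y_x]=0$ for nonzero $x\notin W-W$. The products $\hat y_x\hat y_{x'}$ over unordered pairs of distinct sites are orthogonal. Bessel's inequality and translation invariance therefore give

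$$\sum_{x\ne0,\ x\notin W-W}J(x)^2\le C\|A-Pf\|_n^2. \tag{20}$$

First apply (20) to $f=0$ and to the polynomials of Theorem 1, whose sites lie within $e^L$ of the origin. This gives $|J(x)|\le C\langle x\rangle^{-\beta}$ with $\beta=\min(1,c/\kappa)$. Each term in the sum of Lemma 5 is therefore at most $Cn^{-\beta}$ in absolute value.

Now let $|W|\le m$. Choose an even $n\le m^C$ so large that Lemma 5 applies and $Cm^2n^{-\beta}\le c_0/2$. The at most $m^2$ terms with $x\in W-W$ contribute at most $c_0/2$. By Cauchy–Schwarz and (20), the others contribute at most $CN^{1/2}\|A-Pf\|_n$. Hence

$$\|A-Pf\|_n\ge C^{-1}n^{-d/2}.$$

Since $n\le m^C$ and $\|A\|_n\le C$, Theorem 2 follows. ∎
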